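\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{deft}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\ov}{\overline}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Piecewise Carleman weights and observability for systems\\ of transport equations: a converse theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite system $\partial_tu_k+H_k(x,t)\cdot\nabla u_k=\sum_l a_{kl}(x,t)u_l$ in $\Omega\times(0,T)$, observed on the whole lateral boundary. The velocities are bounded, uniformly continuous and Lipschitz in $x$. We prove that a piecewise non-characteristic Carleman weight exists if and only if, in some domain containing $\ov\Omega$, the observability constant for couplings of size $M$ is at most $e^{C(1+M)}$. We also give an equivalent geometric condition. If there is no weight and the velocities are Lipschitz functions of $t$ alone, then in every such domain the constant is at least $e^{cM^2}$ for large $M$, and the exponent $2$ is sharp. For velocities $H(t)+b(t)v_k$ with $b>0$, the absence of a weight yields, in every such domain, a bounded coupling for which uniqueness fails. For constant velocities and convex $\Omega$, this determines the optimal time for observability under all bounded time-dependent couplings. That time can exceed the exit time of every characteristic.
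\end{abstract}

\section{Introduction}
Fix $d,N\ge1$, $T>0$ and a bounded Lipschitz domain $\Omega\subset\R^d$ with outer normal $\nu$. In $Q:=\Omega\times(0,T)$ we study the system
\begin{equation}\label{sys}
P_ku_k:=\partial_tu_k+H_k(x,t)\cdot\nabla u_k=\sum_{l=1}^Na_{kl}(x,t)u_l,\qquad k=1,\dots,N,
\end{equation}
briefly $Pu=Au$, where the \emph{coupling} $A$ belongs to $L^\infty(Q;\R^{N\times N})$. Throughout the paper, the velocities $H_k:\R^d\times\R\to\R^d$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $t$.

For one equation with a non-vanishing velocity $H(t)$, Cannarsa, Floridia and Yamamoto \cite{CFY} derived observability from a Carleman estimate. Their weight $\varphi$ consists of finitely many smooth pieces with $P\varphi>0$. They did not determine the best weight or the optimal time. For one equation, observability can also be decided by following the characteristics. For a system this is no longer so, since a signal can pass from one family of characteristics to another. A Carleman estimate, on the other hand, is insensitive to $A$. We ask whether such an estimate is only a sufficient tool, or whether observability for all couplings forces a weight to exist.

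\subsection*{Problem formulation}
Let $X_k:=(H_k,1)$, let $\Phi^k_\tau$ be its flow in $\R^{d+1}$, and put $V:=\max_k\sup|X_k|$. The orbits of these flows are the \emph{characteristics}. We write $t_p$ for the time coordinate of $p\in\R^{d+1}$. Let $L\ge0$ be the least common Lipschitz constant of the $H_k$ in $x$, and let
\[
\omega(h):=\sup\{|H_k(p)-H_k(q)|:\ |p-q|\le h,\ 1\le k\le N\}.
\]
Then $\omega(\lambda h)\le(1+\lambda)\omega(h)$ for $\lambda>0$. The observed quantity is
\[
\|u\|_\Sigma^2:=\sum_{k=1}^N\int_0^T\!\!\int_{\partial\Omega}|H_k\cdot\nu|\,u_k^2\,d\gamma\,dt.
\]
Let $\CC_\Omega(M)\in(0,\infty]$ be the least constant such that
\[
\|u(\cdot,t)\|_{L^2(\Omega)}\le\CC_\Omega(M)\|u\|_\Sigma,\qquad0\le t\le T,
\]
for every $A$ with $\|A\|_\infty\le M$ (in operator norm) and every solution $u\in H^1(Q;\R^N)$ of \eqref{sys}. A function $u$ solves \eqref{sys} for some such $A$ exactly when $|Pu|\le M|u|$ a.e. Indeed, one can take
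\begin{equation}\label{quot}
A=\frac{(Pu)\,u^{\mathsf T}}{|u|^2}\quad\text{where }u\ne0,\qquad A=0\quad\text{elsewhere}.
\end{equation}
An \emph{invisible solution in $\Omega$} is a non-zero Lipschitz solution of \eqref{sys} which vanishes near $\partial\Omega\times[0,T]$.

A $C^1$ function $\phi$ is \emph{non-characteristic} at $p$ if $P_k\phi(p)\ne0$ for every $k$. The signs may depend on $k$.

\begin{deft}
A function $\varphi$ on an open neighbourhood of $\ov Q$ is \emph{admissible} if, near each point, it is the maximum of finitely many non-characteristic $C^1$ functions. It is a \emph{Carleman weight} for $Q$ if, in addition,
\[
\min_{\ov\Omega\times\{T/2\}}\varphi>\max_{\ov\Omega\times\{0,T\}}\varphi.
\]
\end{deft}

\begin{deft}
A compact set $K\subset\R^d\times[0,T]$ is \emph{trapped} if it meets $\{0<t<T\}$ and has the following property. Whenever $q\in K$, $0<t_q<T$, $\phi$ is $C^1$ near $q$, and $\phi|_K$ has a local maximum at $q$, we have $P_k\phi(q)=0$ for some $k$.
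\end{deft}

\begin{rmk}\label{star}
A characteristic running from $t=0$ to $t=T$ is trapped, but there are other examples. Take a point $q$ with $0<t_q<T$ and finitely many characteristic arcs going from $q$ to $\{t=0\}\cup\{t=T\}$. Suppose that $0$ lies in the convex hull of their outgoing directions at $q$. Then their union is trapped. Indeed, at a local maximum other than $q$, the derivative along an arc vanishes. At $q$, the outgoing derivatives are non-positive and have a vanishing convex combination, so one of them is zero.
\end{rmk}

\subsection*{Main results}
The first theorem is the elementary direction.

\begin{thm}\label{carl}
Let $\varphi$ be a Carleman weight for $Q$. There are $s_0,C>0$ such that, for $s\ge s_0$ and $u\in H^1(Q;\R^N)$,
\begin{equation}\label{CE}
s^2\!\int_Q|u|^2e^{2s\varphi}dxdt\le C\!\int_Q|Pu|^2e^{2s\varphi}dxdt+Ce^{Cs}\|u\|_\Sigma^2+Cs\!\sum_{t\in\{0,T\}}\int_\Omega|u|^2e^{2s\varphi}dx.
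\end{equation}
Moreover, if $\|A\|_\infty\le M$, then
\begin{equation}\label{OI}
\|u(\cdot,t)\|_{L^2(\Omega)}\le e^{C(1+M)}\big(\|u\|_\Sigma+\|Pu-Au\|_{L^2(Q)}\big),\qquad0\le t\le T.
\end{equation}
\end{thm}

The core of the paper is the converse. Its strongest form concerns velocities
\begin{equation}\label{comm}
H_k(t)=H(t)+b(t)v_k,\qquad v_k\in\R^d,\quad H,b\text{ continuous},\quad b>0.
\end{equation}
This class contains all linear discrete velocity models, possibly carried by a uniform flow $H(t)$.

\begin{thm}\label{conv}
Suppose that $\Omega\times[0,T]$ contains a trapped set.
\begin{itemize}
\item[(i)] If the velocities have the form \eqref{comm}, then some bounded coupling has an invisible solution in $\Omega$.
\item[(ii)] If the velocities are not all constant, there is $c>0$ such that, for all large $M$,
\[
\log\CC_\Omega(M)\ge cM\log\frac1{\omega(1/M)}.
\]
If, in addition, they do not depend on $x$, then $\log\CC_\Omega(M)\ge cM/\omega(1/M)$.
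\item[(iii)] For every $\varepsilon>0$ there is a smooth periodic $w:\R\to\R^d$ with $|w|\le\varepsilon$ such that the system with the $2N$ velocities $H_k\pm w(t)$ has an invisible solution in $\Omega$ for some continuous coupling. If the $H_k$ are smooth, the solution and the coupling can be taken smooth.
\end{itemize}
\end{thm}

We shall also construct a weight whenever $\ov Q$ contains no trapped set. This leads to the following characterization, in which $\Omega'$ denotes a bounded Lipschitz domain.

\begin{thm}\label{equiv}
The following statements are equivalent.
\begin{itemize}
\item[(a)] There is a Carleman weight for $Q$.
\item[(b)] $\ov Q$ contains no trapped set.
\item[(c)] There are $\Omega'\supset\ov\Omega$ and $C>0$ such that $\CC_{\Omega'}(M)\le e^{C(1+M)}$ for all $M\ge0$.
\item[(d)] There are $\Omega'\supset\ov\Omega$ and $\varepsilon>0$ such that, for every smooth periodic $w$ with $|w|\le\varepsilon$ and every bounded coupling, the system with velocities $H_k\pm w(t)$ has no invisible solution in $\Omega'$.
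\end{itemize}
For velocities of the form \eqref{comm}, they are also equivalent to the following one.
\begin{itemize}
\item[(e)] There is $\Omega'\supset\ov\Omega$ in which \eqref{sys} has no invisible solution for any bounded coupling.
\end{itemize}
\end{thm}

Let $T_*\in(0,\infty]$ be the supremum of all $T$ for which $\ov\Omega\times[0,T]$ contains a trapped set.

\begin{thm}\label{time}
Let $\Omega$ be convex and let the velocities $H_k=v_k$ be constant.
\begin{itemize}
\item[(i)] If $T>T_*$, then \eqref{OI} holds. If $T<T_*$, then some bounded coupling has an invisible solution in $\Omega$.
\item[(ii)] Let $v_0:=\min_k|v_k|>0$ and let $\{|x|\le R\}$ be the smallest ball containing $\Omega$. Then $T_*\le2R/v_0$. Equality holds if $0$ is in the convex hull of points $x_1,\dots,x_n\in\ov\Omega$ such that $|x_i|=R$ and all the vectors $\pm v_0x_i/R$ are among the velocities.
\end{itemize}
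\end{thm}

The first two examples show that the exit of all characteristics does not suffice for observability. The third shows that Theorem \ref{conv}(i) is false for general velocities and that the second bound in Theorem \ref{conv}(ii) is sharp. Details are in the Appendix.

\begin{ex}\label{tri}
Let $\Omega$ be an equilateral triangle with circumradius $R$, and take the six unit velocities parallel to its altitudes. No characteristic stays in $\ov\Omega$ for longer than $3R/2$, but $T_*=2R$. For every $T<2R$ some smooth coupling has a smooth invisible solution.
\end{ex}

\begin{ex}\label{osc}
Let $\Omega=(-\frac12,\frac12)$ and take the four velocities $\pm\sin t$, $\pm\cos t$. Every characteristic leaves $\ov\Omega$ within time $2\pi$. Nevertheless, for every $T$ some smooth coupling has a smooth invisible solution.
\end{ex}

\begin{ex}\label{sharp}
Let $d=1$, $N=2$ and $0<\alpha\le1$. On $[0,T]$ let $H_1(t)=(t-T/2)_+^\alpha$ and $H_2(t)=-(T/2-t)_+^\alpha$, and extend these functions by constants. Let $\Omega=(0,\ell)$ with $\ell<\int_0^TH_1dt$. Then, for large $M$,
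\[
cM^{1+\alpha}\le\log\CC_\Omega(M)\le CM^{1+\alpha}.
\]
\end{ex}

We add a few comments.
\begin{enumerate}
\item The order $e^{CM}$ is the least possible, as one sees from $A=-MI$ and compactly supported initial data. Thus there is a gap for Lipschitz velocities $H_k(t)$. Either $\log\CC_\Omega(M)$ has order $M$, or $\log\CC_{\Omega'}(M)\ge cM^2$ for every $\Omega'\supset\ov\Omega$ and large $M$. In the class \eqref{comm}, mere uniqueness in some $\Omega'$, for all bounded couplings, already gives the best order in $\Omega$.
\item For constant velocities and $T>2R/v_0$ one can use the classical weight $|x|^2-\beta(t-T/2)^2$. It gains a factor $s$ instead of $s^2$, and so gives the constant $e^{C(1+M^2)}$. Theorem \ref{time} reduces this to $e^{C(1+M)}$ in the same range of times.
\item For $N=1$ and a Lipschitz velocity, Bony's invariance theorem \cite{Bo} shows that a trapped set contains a whole characteristic. Hence, in the setting of \cite{CFY}, a weight exists exactly when no translate of the curve $\{\int_0^tH:0\le t\le T\}$ lies in $\ov\Omega$.
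\item The couplings we construct depend on time, and in Theorem \ref{conv}(i) they are only bounded. We do not decide observability in $\Omega$ itself when $\ov Q$ contains trapped sets but all of them touch the lateral boundary. We do not treat $T=T_*$, or a continuum of velocities.
\end{enumerate}

\subsubsection*{Main references and outline of the paper}
Floridia and Takase extended \cite{CFY} to degenerate velocities \cite{FT1} and treated inverse problems with time-dependent coefficients \cite{FT2}. The work closest to ours is \cite{CFY2}. It builds piecewise weights for one stationary velocity, under the sufficient condition that a directed graph of subdomains has no closed loop. Carleman estimates for symmetric hyperbolic systems are given in \cite{FTY}, and for the radiative transport equation in \cite{KY,MY}. These papers give sufficient conditions. We are not aware of an earlier converse for coupled transport equations.

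Time-dependent lower order terms are known to be able to change controllability. See Coron and Nguyen \cite{CN} for one-dimensional hyperbolic systems, and Liao, L\"u and Zhang \cite{LLZ} for a wave equation under the geometric control condition.

Several of our tools are classical. Propagating uniqueness through non-characteristic surfaces is the method of Holmgren and John \cite{J}. Closed sets with characteristic normals were studied by Bony and H\"ormander, and for convex sets and constant coefficients Holmgren's theorem has a known converse; see \cite[Sections 8.5--8.6]{H}. The hull in Section \ref{sweep} and its local maximum principle are modelled on directional convexity \cite{Ta,MP}, and the function \eqref{F} is a sup-convolution as in \cite{CIL}. The main new step is Lemma \ref{key}. It says that after a trapped set is thickened by a sum of short segments, one in each direction $X_k$, every point of the thickened set can be reached with one of the segments at most half used. This turns a condition on normals into a statement about characteristic arcs of fixed length.

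Theorem \ref{carl} is proved in Section \ref{direct}, and the weight is constructed in Section \ref{sweep}. Section \ref{converse} contains the proof of Theorem \ref{conv}, and Section \ref{end} those of Theorems \ref{equiv} and \ref{time}.

\section{Proof of the Carleman estimate and of the observability inequality}\label{direct}

\subsection{Derivation of the Carleman estimate}
Cover $\ov Q$ by finitely many open balls $B_i$ such that
\begin{equation}\label{cover}
\varphi=\max_{1\le j\le J}\phi_{ij}\quad\text{and}\quad|P_k\phi_{ij}|\ge\kappa>0\quad\text{on }\ov B_i,\qquad\phi_{ij}\in C^1(\ov B_i).
\end{equation}
Take $\chi_i\in C_c^\infty(B_i)$ with $\sum_i\chi_i=1$ on $\ov Q$. Fix $i,j,k$ and put $v=\chi_iu_k$ and $\phi=\phi_{ij}$. If $\mathbf n$ is the outer normal of $Q$, the divergence theorem gives
\[
\int_Q\big(2s(P_k\phi)v^2+2vP_kv+(\operatorname{div}H_k)v^2\big)e^{2s\phi}=\int_{\partial Q}(X_k\cdot\mathbf n)v^2e^{2s\phi}.
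\]
The function $P_k\phi$ has constant sign in $B_i$. Hence, by Young's inequality, for large $s$,
\[
s^2\int_Qv^2e^{2s\phi}\le C\int_Q|P_kv|^2e^{2s\phi}+Cs\int_{\partial Q}|X_k\cdot\mathbf n|v^2e^{2s\phi}.
\]
We sum over $i,j,k$, using $e^{2s\varphi}\le\sum_je^{2s\phi_{ij}}\le Je^{2s\varphi}$ in $B_i$. The terms containing $P_k\chi_i$ contribute at most $C\int_Q|u|^2e^{2s\varphi}$, which is absorbed for large $s$. This proves \eqref{CE}.

\subsection{Energy estimate and observability}
Put $E(t)=\|u(\cdot,t)\|^2_{L^2(\Omega)}$, $E_*=\max_{[0,T]}E$ and $D=\|u\|_\Sigma+\|Pu-Au\|_{L^2(Q)}$. We have
\[
E'=2\int_\Omega u\cdot Pu+\sum_k\int_\Omega(\operatorname{div}H_k)u_k^2-\sum_k\int_{\partial\Omega}(H_k\cdot\nu)u_k^2.
\]
Gronwall's lemma, in both time directions, gives
\begin{equation}\label{energy}
E_*\le e^{C_1(1+M)}(E(t)+D^2),\qquad0\le t\le T.
\end{equation}
After adding a constant to $\varphi$, we may assume that $\varphi\le0$ on $\ov\Omega\times\{0,T\}$ and that $\varphi\ge\eta$ on $\ov\Omega\times[T/2-\eta,T/2+\eta]$, for some $\eta\in(0,T/2)$. If $s\ge C_2(1+M)$ with $C_2$ large, the contribution of $Au$ to \eqref{CE} is absorbed. Thus
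\[
s^2e^{2s\eta}\int_{T/2-\eta}^{T/2+\eta}E(t)\,dt\le Ce^{Cs}D^2+CsE_*.
\]
By \eqref{energy}, with a larger $C$,
\[
\big(2\eta s^2e^{2s\eta-C_1(1+M)}-Cs\big)E_*\le Ce^{Cs}D^2.
\]
For $s=C_3(1+M)$ with $C_3$ large, the factor on the left is at least $1$. This proves \eqref{OI} and Theorem \ref{carl}.\qed

\section{Construction of the weight}\label{sweep}

\begin{lem}\label{slice}
A trapped set $K$ meets $\{t=\tau\}$ for every $\tau\in[0,T]$.
\end{lem}
\begin{proof}
Take $q\in K$ with $0<t_q<T$. Suppose that $K$ misses $\{t=\tau\}$ for some $\tau\in(t_q,T]$. The maximum of the function $t$ on $K\cap\{t\le\tau\}$ is then a local maximum on $K$, attained at a time in $(0,T)$. This is impossible because $P_kt=1$. For $\tau<t_q$ use $-t$.
\end{proof}

\begin{lem}\label{alt}
There is a Carleman weight for $Q$ if and only if $\ov Q$ contains no trapped set.
\end{lem}
\begin{proof}
Suppose that $\varphi$ is a weight and that $K\subset\ov Q$ is trapped. By Lemma \ref{slice}, $\varphi|_K$ attains its maximum at a point $q$ with $0<t_q<T$. Near $q$ there is a non-characteristic $\phi\le\varphi$ with $\phi(q)=\varphi(q)$. Then $\phi|_K$ has a local maximum at $q$, a contradiction.

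For the converse, put $\Gamma=\ov\Omega\times\{0,T\}$ and consider the compact set
\[
K:=\{p\in\ov Q:\ \varphi(p)\le\max_\Gamma\varphi\ \text{ for every admissible }\varphi\}.
\]
The class of admissible functions contains $t$. It is stable under finite maxima, addition of constants and multiplication by positive constants. A finite covering therefore gives the following fact.
\begin{itemize}
\item[$(*)$] If $S\subset\ov Q\setminus K$ is compact and $\Lambda>0$, there is an admissible $G$ with $G\le0$ on $\Gamma$ and $G>\Lambda$ on $S$.
\end{itemize}
If $K$ misses $\{t=T/2\}$, then $(*)$ with $S=\ov\Omega\times\{T/2\}$ provides a weight. We show that otherwise $K$ is trapped.

Suppose that $\phi|_K$ has a local maximum at $q$, that $0<t_q<T$, and that $\phi$ is non-characteristic at $q$. Take a small open ball $B$ centred at $q$ with $\ov B\subset\{0<t<T\}$. Replace $\phi(p)$ by $\phi(p)-\phi(q)-|p-q|^2+\eta$ with $\eta>0$ small. Then $\phi$ is non-characteristic on $\ov B$, $\phi(q)=\eta$, and $\phi<0$ on $K\cap\partial B$. Apply $(*)$ with
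\[
S=\{p\in\partial B\cap\ov Q:\phi(p)\ge0\},\qquad\Lambda=\max_{\ov B}\phi,
\]
and set $G_1=\max\{G,\eta(1+t)/(2+2T)\}$. Then $G_1\le\eta/2$ on $\Gamma$ and $G_1>\phi$ on $\partial B\cap\ov Q$. On a small enough neighbourhood $U$ of $\ov Q$, the last inequality holds on $\partial B\cap U$. So the function equal to $\max\{G_1,\phi\}$ in $U\cap B$ and to $G_1$ in $U\setminus B$ is admissible. It is at least $\eta$ at $q$ and at most $\eta/2$ on $\Gamma$. This contradicts $q\in K$.
\end{proof}

\section{Proof of the converse theorem}\label{converse}

\subsection{Some preliminary lemmas}
Let $K$ be a trapped set and let $\delta>0$. Let $h>0$ be so small that
\begin{equation}\label{small}
(2N+2)Vh\le\delta,\qquad a:=(N+1)h<T/2.
\end{equation}
For $y=(y',y_0)\in\R^d\times\R$ put
\[
\langle y\rangle:=\big(|y'|^2+\delta^2h^{-2}y_0^2+h^2\big)^{1/2}.
\]
This function is smooth, is $1$-Lipschitz in $y'$, and satisfies $\langle y\rangle\ge|y|$. Let $f\in C^1([0,\infty))$ be non-negative, strictly decreasing on $[0,\delta]$ and constant on $[\delta,\infty)$. Assume that
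\begin{equation}\label{f}
h\,(Lr+\omega(h))\,|f'(r)|\le f(r),\qquad r\ge0.
\end{equation}
For constant velocities \eqref{f} is no restriction, since $L=0$ and $\omega=0$. With $\mu:=NV+2$, define on $\R^{d+1}$
\begin{equation}\label{F}
F(p):=\max_{q\in K,\ \theta\in[-h,h]^N}\ f\Big(\Big\langle p-q-\sum_{l=1}^N\theta_lX_l(p)\Big\rangle\Big)\,e^{-\mu|\theta|^2/h^2}.
\end{equation}
The function $F$ is bounded, continuous, and uniformly Lipschitz in $x$. Moreover,
\begin{align}
F(p)&=f(\delta)&&\text{if }\dist(p,K)\ge\delta+NVh,\label{far}\\
F(x,t)&\ge f(2h)&&\text{if }(x_*,t)\in K\text{ and }|x-x_*|\le h.\label{near}
\end{align}

\begin{lem}\label{key}
There is $C_0$, depending only on $N$ and $V$, with the following property. For every $p$ with $a\le t_p\le T-a$ there is $k$ such that
\[
F(\Phi^k_\tau p)\ge F(p)/C_0\qquad\text{for all }|\tau|\le h/2.
\]
\end{lem}
\begin{proof}
We may assume $F(p)>0$. Let $(q,\theta)$ be a maximizer in \eqref{F}, and put $y=p-q-\sum_l\theta_lX_l(p)$ and $r=\langle y\rangle$. We first show that
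\begin{equation}\label{half}
|\theta_k|\le h/2\quad\text{for some }k.
\end{equation}
If $r\ge\delta$, then $f(r)=\min f>0$, and maximality forces $\theta=0$.

Let $r<\delta$. Then $|y_0|<h$, so $|t_p-t_q|<a$ and $0<t_q<T$. Since $f$ is strictly decreasing on $[0,\delta]$, the point $q$ maximizes over $K$ the smooth function $z\mapsto-\langle p-z-\sum_l\theta_lX_l(p)\rangle$. Let $n=(n',n_0)$ be the gradient of this function at $q$, so that $|n'|\le1$. As $K$ is trapped,
\[
n\cdot X_k(q)=0\quad\text{for some }k.
\]
The vector $X_k(p)-X_k(q)$ has no time component, and $|p-q-(y',0)|\le(NV+1)h$. Therefore
\[
|n\cdot X_k(p)|\le|H_k(p)-H_k(q)|\le L|y'|+(NV+2)\omega(h)\le\mu(Lr+\omega(h)).
\]
Together with \eqref{f}, this gives
\[
\Big|\frac{\partial}{\partial\theta_k}\log f(\langle y\rangle)\Big|=\frac{|f'(r)|}{f(r)}\,|n\cdot X_k(p)|\le\frac\mu h.
\]
Moving $\theta_k$ towards $0$ keeps $\theta$ in $[-h,h]^N$, so it cannot increase the expression in \eqref{F}. Hence $2\mu|\theta_k|/h^2\le\mu/h$, which is \eqref{half}.

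Now let $|\tau|\le h/2$ and $\tilde p=\Phi^k_\tau p$. By \eqref{half}, $\tilde\theta:=\theta+\tau e_k$ lies in $[-h,h]^N$. We use $(q,\tilde\theta)$ as a competitor for $F(\tilde p)$. The corresponding vector $\tilde y$ satisfies
\[
\tilde y-y=\big(\tilde p-p-\tau X_k(p)\big)-\sum_l\tilde\theta_l\big(X_l(\tilde p)-X_l(p)\big).
\]
This difference has no time component. Its length is at most $(N+1)h\,\omega(Vh)\le\mu'h\,\omega(h)$, where $\mu'=(N+1)(V+1)$. If $\omega(h)=0$, then $\tilde y=y$. Otherwise \eqref{f} gives $|f'|\le f/(h\omega(h))$. In both cases $f(\langle\tilde y\rangle)\ge e^{-\mu'}f(r)$. Since $|\tilde\theta|^2\le|\theta|^2+h^2$, the lemma holds with $C_0=e^{\mu+\mu'}$.
\end{proof}

\begin{lem}\label{sol}
There is a Lipschitz function $u:\R^d\times[0,T]\to\R^N$ such that
\begin{itemize}
\item[(1)] $|Pu|\le2\sqrt N\,C_0h^{-1}|u|$ almost everywhere;
\item[(2)] $|u|\ge F/C_0$ for $a\le t\le T-a$;
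\item[(3)] $|u(p)|\le\sqrt Nf(\delta)$ if $\dist(p,K)\ge2\delta$.
\end{itemize}
\end{lem}
\begin{proof}
Set
\[
m_k(p)=\min_{|\tau|\le h/4}F(\Phi^k_\tau p),\qquad U_k(p)=\frac2h\int_{-h/4}^{h/4}m_k(\Phi^k_\tau p)\,d\tau.
\]
For $|\tau|\le h/4$ we have $0\le m_k(\Phi^k_\tau p)\le F(p)$. Hence $0\le U_k\le F$, and the derivative of $U_k$ along $X_k$ satisfies
\[
|P_kU_k(p)|=\frac2h\big|m_k(\Phi^k_{h/4}p)-m_k(\Phi^k_{-h/4}p)\big|\le\frac2hF(p).
\]
The function $U_k$ is Lipschitz in $x$, because $F$ and the flow are. It is also Lipschitz along the flow, and therefore Lipschitz in $(x,t)$. By Lemma \ref{key}, $\max_kU_k\ge F/C_0$ for $a\le t\le T-a$.

Let $u_k=U_k$ in this slab, and continue $u_k$ to $0\le t\le T$ as a constant along the orbits of $X_k$. Then (1) and (2) hold. Every point of $\R^d\times[0,T]$ is joined to the slab by an arc of such an orbit of length at most $Va$. So (3) follows from \eqref{far} and \eqref{small}.
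\end{proof}

The next lemma does not involve $K$. It gives regular couplings under a stronger geometric assumption.

\begin{lem}\label{tube}
Let $G\subset\Omega\times[0,T]$ be compact and non-empty. Suppose that every point of $G$ lies on a characteristic arc in $\Omega\times[0,T]$ which starts in $\operatorname{int}G\cup\{t=0\}$ and ends in $\operatorname{int}G\cup\{t=T\}$. Then some continuous coupling has an invisible solution in $\Omega$. Both are smooth if the velocities are smooth.
\end{lem}
\begin{proof}
Let $p=(x_p,t_p)\in G$. Suppose that its arc belongs to $X_k$ and has time interval $I$. Let $\pi(x,t)$ be the position at time $t_p$ of the orbit of $X_k$ through $(x,t)$. On $\R^d\times[0,T]$ put $g_p=\chi(t)\rho(\pi(x,t))$, where $\chi,\rho\ge0$ are smooth, $\chi=1$ on $I$, and $\rho(x_p)>0$. Choose their supports close enough to $I$ and to $x_p$. Then $g_p$ has compact support in $\Omega\times[0,T]$, and $P_kg_p=\chi'\cdot(\rho\circ\pi)$ has compact support in $\operatorname{int}G$.

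Finitely many of the sets $\{g_p>0\}$ cover $G$. Let $u_k$ be the sum of those selected $g_p$ which belong to $X_k$. Then $|u|>0$ on $G$, and $Pu$ is continuous with compact support in $\operatorname{int}G$. Formula \eqref{quot} gives the coupling.
\end{proof}

\subsection{The proof}
\begin{proof}[Proof of Theorem \ref{conv}]
Let $K\subset\Omega\times[0,T]$ be trapped. By Lemma \ref{slice} it contains a point $(x_*,T/2)$.

\smallskip
(i) First let the velocities be constant. Apply Lemma \ref{sol} with $f(r)=(1-r/\delta)_+^2$. The resulting $u$ satisfies $|Pu|\le C|u|$ and vanishes outside the $2\delta$-neighbourhood of $K$. It is non-zero by \eqref{near}. For small $\delta$ it is an invisible solution with the coupling \eqref{quot}.

For velocities \eqref{comm}, use the $C^1$ change of variables
\[
\Psi(x,t)=\Big(x-\int_0^tH,\ \int_0^tb\Big).
\]
It satisfies $P_k(g\circ\Psi)=b\,(\partial_tg+v_k\cdot\nabla g)\circ\Psi$. Thus $\Psi(K)$ is trapped for the constant velocities $v_k$ on the time interval $[0,\int_0^Tb]$. We take a solution supported in a sufficiently small neighbourhood of $\Psi(K)$ and compose it with $\Psi$.

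\smallskip
(ii) Now $\omega(h)\ge h\,\omega(1)/2>0$ for $0<h\le1$. Fix $\delta$ with $2\delta<\dist(K,\partial\Omega\times\R)$. For large $M$ put $h=2\sqrt NC_0/M$ and
\[
f(r)=\exp\Big(-\frac1h\int_0^r\frac{(1-\rho/\delta)_+}{L\rho+\omega(h)}\,d\rho\Big).
\]
Then \eqref{small} and \eqref{f} hold. The function $u$ of Lemma \ref{sol} satisfies $|Pu|\le M|u|$ and $\|u\|_\Sigma\le Cf(\delta)$. By \eqref{near}, $\|u(\cdot,T/2)\|_{L^2(\Omega)}\ge ch^{d/2}f(2h)$. Here $c$ and $C$ do not depend on $M$. Hence
\[
\log\CC_\Omega(M)\ge\frac1{2h}\int_{2h}^{\delta/2}\frac{d\rho}{L\rho+\omega(h)}-C\log M.
\]
If $L=0$, the integral is at least $\delta/(4\omega(h))$ for small $h$. If $L>0$, it equals
\[
\frac1L\log\frac{L\delta/2+\omega(h)}{2Lh+\omega(h)}\ge c\log\frac1{\omega(h)}.
\]
Since $\omega(h)\le C\omega(1/M)$, both assertions follow.

\smallskip
(iii) Let $Y(t)=\eta h\sum_{j=1}^d\sin(jt/h)e_j$ and $w=Y'$. Fix $\eta>0$ so small that $|w|\le\min\{\varepsilon,1\}$ for every $h$. For $\xi\in\R^d$, the function $\xi\cdot Y$ is odd and $2\pi h$-periodic, with mean square $\eta^2h^2|\xi|^2/2$. Consequently
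\begin{equation}\label{trig}
\min_t\xi\cdot Y(t)\le-\eta h|\xi|/\sqrt2.
\end{equation}
We shall choose $\delta<T/4$ small, and then $h$ small with $2\pi(V+1)h\le\delta$. Put
\[
G=\{p:\ \dist(p,K)\le\delta,\ 2\delta\le t_p\le T-2\delta\}.
\]
We claim that through every $p\in G$ there passes a characteristic $\gamma$ of one of the velocities $H_k\pm w$, parametrized by time, such that
\begin{equation}\label{ret}
\dist(\gamma(t_\pm),K)<\delta\quad\text{for some }t_\pm\text{ with }0<\pm(t_\pm-t_p)\le2\pi h.
\end{equation}
This is clear if $\dist(p,K)<\delta$. Otherwise, let $q\in K$ be nearest to $p$ and put $n=(n',n_0)=(p-q)/\delta$. Then $0<t_q<T$, and $z\mapsto-|z-p|^2$ attains its maximum over $K$ at $q$. So $n\cdot X_k(q)=0$ for some $k$, which implies $|n'|\ge1/V$.

Choose $\sigma=\pm1$ with $\sigma n'\cdot Y(t_p)\ge0$, and let $\gamma$ be the characteristic of $H_k+\sigma w$ through $p$. Let $t_\pm$ be minimum points of $\sigma n'\cdot Y$ in the two ranges allowed in \eqref{ret}. Between these times, $\gamma$ stays within $2\delta$ of $q$. By \eqref{trig},
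\[
n\cdot(\gamma(t_\pm)-p)\le2\pi h\,\omega(2\delta)-\frac{\eta h}{\sqrt2\,V}\le-\frac{\eta h}{2V}
\]
if $\delta$ is small. Then, if $h$ is small,
\[
|\gamma(t_\pm)-q|^2\le\delta^2-\frac{\delta\eta h}V+4\pi^2(V+1)^2h^2<\delta^2.
\]
The choices of $\delta$ and $h$ do not depend on $p$, and the claim follows.

If $t_+<T-2\delta$, then $\gamma(t_+)\in\operatorname{int}G$. Otherwise we prolong $\gamma$ to $t=T$. We treat $t_-$ in the same way. The resulting arc stays within $(3V+4)\delta$ of $K$, so it lies in $\Omega\times[0,T]$ for small $\delta$. Lemma \ref{tube}, applied to the $2N$ velocities, completes the proof.
\end{proof}

\section{Proof of the characterization and of the optimal time}\label{end}

\begin{proof}[Proof of Theorem \ref{equiv}]
Statements (a) and (b) are equivalent by Lemma \ref{alt}.

Let $\varphi$ be a weight. If $\Omega'\supset\ov\Omega$ lies in a small neighbourhood of $\ov\Omega$, the balls in \eqref{cover} still cover $\ov{\Omega'}\times[0,T]$. By continuity, $\varphi$ is then a weight for $\Omega'\times(0,T)$. The functions $\phi_{ij}$ remain non-characteristic for $H_k\pm w$ when $\sup|w|$ is small. Hence Theorem \ref{carl} gives (c), (d) and (e).

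If (b) fails, then $\Omega'\times[0,T]$ contains a trapped set for every $\Omega'\supset\ov\Omega$. We apply Theorem \ref{conv} in $\Omega'$. By (i) for constant velocities, and by (ii) otherwise, $M^{-1}\log\CC_{\Omega'}(M)\to\infty$. So (c) fails. By (iii), (d) fails. Under \eqref{comm}, (e) fails by (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{time}]
(i) For $T>T_*$ use Lemma \ref{alt} and Theorem \ref{carl}. For $T<T_*$, take $T'>T$ and a set $K'\subset\ov\Omega\times[0,T']$ which is trapped on $[0,T']$. Apply to $K'$ the dilation with ratio $T/T'$ and centre $(x_0,0)$, where $x_0\in\Omega$. The image is trapped on $[0,T]$ because the velocities are constant. It lies in $\Omega\times[0,T]$ because $\Omega$ is convex. Theorem \ref{conv}(i) applies.

(ii) Suppose that $T>2R/v_0$ and that $K\subset\ov Q$ is trapped. Choose $\beta$ with $(2R/T)^2<\beta<v_0^2$, and put $\psi=|x|^2-\beta(t-T/2)^2$. Define $F$ by \eqref{F} with $f(r)=(1-r/\delta)_+^2$, and let $S=\{F>0\}$. This set contains $K$ and lies within $2\delta$ of $K$. By Lemma \ref{slice}, $0\le\sup_S\psi<\infty$.

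For small $\delta$, the function $\psi$ has a negative upper bound on the part of $S$ outside the slab $a\le t\le T-a$. If $p\in S$ lies in the slab, Lemma \ref{key} gives $k$ such that both points $p\pm\frac h2X_k$ belong to $S$. The mean of the values of $\psi$ at these two points is at least $\psi(p)+(v_0^2-\beta)h^2/4$. This is impossible when $\psi(p)$ is close enough to $\sup_S\psi$. Hence $T_*\le2R/v_0$.

Under the additional assumption, let $T=2R/v_0$. The segments from $(0,T/2)$ to the points $(x_i,0)$ and $(x_i,T)$ are characteristic and lie in $\ov Q$. Their union is trapped by Remark \ref{star}.
\end{proof}

\section*{Appendix}
We verify the three examples.

\medskip\noindent\emph{Example \ref{tri}.}
Theorem \ref{time}(ii), applied with the vertices $x_1,x_2,x_3$, gives $T_*=2R$. Let $T<2R$, and let $G$ be a small closed ball centred at $(0,T/2)$. The six vectors $(x_i,\pm R)$ positively span $\R^3$. So at each point of $\partial G$ one of them points strictly outwards. The characteristic followed in that direction reaches $t=0$ or $t=T$ inside $\Omega\times[0,T]$. Followed in the opposite direction, it enters $\operatorname{int}G$. Interior points of $G$ lie on short arcs in $\operatorname{int}G$. Lemma \ref{tube} applies.

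\medskip\noindent\emph{Example \ref{osc}.}
The characteristics are the translates in $x$ of the graphs of $\pm\cos t$ and $\pm\sin t$. Put
\[
r(t)=\max\{|\cos t|,|\sin t|\}-\tfrac35,\qquad G=\{(x,t):|x|\le r(t),\ 0\le t\le T\},
\]
so that $0<r\le\frac25$. The curves $x=\pm r(t)$ consist of characteristic arcs. Each arc enters $\operatorname{int}G$ when it is prolonged slightly beyond a corner with $0<t<T$. Again Lemma \ref{tube} applies.

\medskip\noindent\emph{Example \ref{sharp}.}
The segment $\{\ell/2\}\times[0,T]$ is tangent to $X_1$ or $X_2$ at each of its points, so it is trapped. Since $\omega(h)\le h^\alpha$, Theorem \ref{conv}(ii) gives the lower bound.

For the upper bound, shift time so that it runs over $[-S,S]$, where $S=T/2$. Let $|Pu|\le M|u|$ with $M\ge1$. For $0\le t\le S$ put
\[
g(t)=\Big(\ell-\int_t^SH_1\Big)_+,\qquad n_k(t)=e^{-2Mt}\,\|e^{sx}u_k(\cdot,t)\|_{L^2(g(t),\ell)},\qquad\bar n_k=\max_{[0,S]}n_k.
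\]
The function $g$ is non-decreasing and $g(0)=0$. For $t>0$ we have $|\partial_tu_2|\le M|u|$. Integrating from time $0$ gives $\bar n_2\le n_2(0)+\frac12(\bar n_1+\bar n_2)$, that is,
\[
\bar n_2\le2n_2(0)+\bar n_1.
\]
If $g(t)<x<\ell$, the forward orbit of $X_1$ from $(x,t)$ stays in the region $\{x>g(t)\}$ and reaches $x=\ell$ before time $S$. We integrate along these orbits and use Minkowski's inequality. Since $\int_t^{t+\tau}H_1\ge\tau^{1+\alpha}/2$, we obtain
\[
\bar n_1\le D+(\bar n_1+\bar n_2)\,M\int_0^\infty e^{2M\tau-s\tau^{1+\alpha}/2}\,d\tau,\qquad D:=e^{s\ell}\|u\|_\Sigma.
\]
Take $s=\Lambda M^{1+\alpha}$. The coefficient of $\bar n_1+\bar n_2$ is then independent of $M$, and it is at most $1/6$ for large $\Lambda$. The last two inequalities give $n_1(0)\le\frac32D+\frac12n_2(0)$. Reversing time exchanges the two equations, so also $n_2(0)\le\frac32D+\frac12n_1(0)$. Thus $\|u(\cdot,0)\|_{L^2(\Omega)}\le n_1(0)+n_2(0)\le6D$. The energy estimate \eqref{energy}, whose proof does not use a weight, now gives the upper bound at all times.

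\begin{thebibliography}{99}
\bibitem{Bo} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, Ann. Inst. Fourier 19 (1969).
\bibitem{CFY} P. Cannarsa, G. Floridia, M. Yamamoto, Observability inequalities for transport equations through Carleman estimates, arXiv:1807.05005.
\bibitem{CFY2} P. Cannarsa, G. Floridia, M. Yamamoto, Carleman estimate with piecewise weight and applications to inverse problems for first-order transport equations, arXiv:2507.17675.
\bibitem{CN} J.-M. Coron, H.-M. Nguyen, On the optimal controllability time for linear hyperbolic systems with time-dependent coefficients, arXiv preprint (2021).
\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{FT1} G. Floridia, H. Takase, Observability inequalities for degenerate transport equations, arXiv:2007.14073.
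\bibitem{FT2} G. Floridia, H. Takase, Inverse problems for first-order hyperbolic equations with time-dependent coefficients, arXiv:2009.12039.
\bibitem{FTY} G. Floridia, H. Takase, M. Yamamoto, A Carleman estimate and an energy method for a first-order symmetric hyperbolic system, Inverse Probl. Imaging 16 (2022).
\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
\bibitem{J} F. John, On linear partial differential equations with analytic coefficients. Unique continuation of data, Comm. Pure Appl. Math. 2 (1949).
\bibitem{KY} M. V. Klibanov, M. Yamamoto, Exact controllability for the time dependent transport equation, SIAM J. Control Optim. 46 (2007).
\bibitem{LLZ} Z. Liao, Q. L\"u, X. Zhang, Observability of wave equations with time- and space-dependent potentials: a counterexample under GCC and a positive criterion on the disk, arXiv:2610.25327.
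\bibitem{MY} M. Machida, M. Yamamoto, Global Lipschitz stability in determining coefficients of the radiative transport equation, Inverse Problems 30 (2014), 035010.
\bibitem{MP} J. Matou\v sek, P. Plech\'a\v c, On functional separately convex hulls, Discrete Comput. Geom. 19 (1998).
\bibitem{Ta} L. Tartar, Some remarks on separately convex functions, in: Microstructure and Phase Transition, IMA Vol. Math. Appl. 54, Springer, 1993.
\end{thebibliography}

\end{document}
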